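# Towards Understanding How Massive Activations Emerge: A Maximum Principle for Uninformative Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Sink tokens in Transformers acquire hidden states of enormous norm, although the normalization layers that read these states discard the norm. Existing theory explains what a large norm is good for, but not why training produces one. We show that scale invariance itself produces it. Suppose that a token's hidden state is a trainable vector $b$ plus Gaussian content that says nothing about the task. For every network that reads this state through a normalization, of any depth and on any data, the loss satisfies an elliptic equation in $b$. Consequently, training has no local minimum unless the network is blind to the token. For isotropic content, gradient flow on $b$ preserves a measure, and $\|b\|\to\infty$ from almost every initialization. Under weight decay $\lambda$, the norm obeys $\frac{d}{dt}\|b\|^4=4S-4\lambda\|b\|^4+O(\|b\|^{-2})$, where $S$ measures the token's influence on the loss. For a softmax head that fits the data, $S$ scales with the squared attention that the token receives. We also prove $t^{1/4}$ growth in deep pre-LN Transformers: from almost every initialization when the token's own updates are small, and within a basin of attraction when they are arbitrary.

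## 1. Introduction

Two phenomena appear together in most large language models. A few tokens attract much of the attention (Xiao et al., 2023), and the same tokens carry hidden states far larger than the others (Sun et al., 2024). These *attention sinks* and *massive activations* occur on tokens with little meaning, such as the first token and delimiters. In vision models, large norms occur on background patches (Darcet et al., 2023).

Wang & Lin (2026) pointed out why this is puzzling. RMSNorm is scale-invariant, so a small hidden state would give the same key and value. They proved an upper bound on the Jacobian of an attention layer in which the sink contributes a term of order $\sqrt T/\|h_1\|$, where $T$ is the sequence length and $h_1$ is the sink's state. Thus a large norm is sufficient to limit mixing. Their bound does not show that training moves toward a large norm, and they left the formation dynamics open.

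This work addresses the formation dynamics. The intuition is that a network can hide useless content by adding a large constant vector before normalizing. But the loss of a deep network is nonconvex, and one would expect training to stop at some local minimum long before the vector becomes large. We prove that these local minima do not exist.

Our contributions are as follows:

- We prove a maximum principle for the loss of any network that reads an uninformative Gaussian token through a normalization. It rules out local minima and forces divergence from almost every initialization. When the other weights are trained too, the only alternative to divergence is a degenerate stationary point (Theorem 4.1).
- We determine the growth rate and the equilibrium under weight decay, including the leading constant (Theorem 4.2), and express this constant through the attention weights (Proposition 4.5).
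- We extend the growth law to pre-LN Transformers of any depth, finite vocabularies and weakly informative tokens (Theorems 4.3 and 4.4).
- We show that the norm is still massive when the network is free to erase the content (Proposition 5.1).

## 2. Related Works

**Attention sinks.** Gu et al. (2024) studied empirically when sinks appear, and Barbero et al. (2025) related them to over-mixing. Guo et al. (2024) and Varre et al. (2026) analyzed sink formation under gradient flow in simplified models. Ran-Milo (2026) proved that a trigger-conditional task requires a sink. These theorems concern attention weights and values.

**Massive activations.** Sun et al. (2024) and Sun et al. (2026) observed that massive activations act as implicit biases and make the normalized state nearly independent of the input. The intuition above is theirs. Chen et al. (2026) proved a backward-pass counterpart of the bound of Wang & Lin (2026), which is also a sufficient condition. Guo et al. (2024) observed linear norm growth under Adam and marked their theory as inconclusive on this point. McClendon et al. (2026) measured the effect of weight decay and proposed a balance model for it. None of these works proves that training a deep network produces the large norm.

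**Scale invariance and harmonic landscapes.** The norm of a scale-invariant parameter is conserved by gradient flow and grows only through discretization (Arora et al., 2019). Our mechanism is different, since it acts in continuous time and without gradient noise. The absence of stable equilibria for harmonic potentials is Earnshaw's theorem, which Panigrahy et al. (2017) applied to two-layer networks with specially designed activations. Here the elliptic equation comes from normalization, so the network is arbitrary.

## 3. Preliminaries

Let $d\ge3$ and $n(h)=h/\|h\|$. This is RMSNorm with its gain absorbed into later weights. LayerNorm is the same map on the hyperplane of centered vectors.

**Hidden state and loss.** We single out one position, called the first token, whose hidden state is
$$h=b+\xi\in\mathbb R^d .$$
The trainable vector $b$ is added at this position only. It may be a position embedding, or the output weight of a neuron that detects the position. The *content* $\xi$ varies with the input and has a fixed law. Let $x$ be everything else that the network reads, $y$ the targets, and $w\in\mathbb R^p$ the remaining weights.

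- **(A1) Normalized reading.** The output has the form $f(n(h),x;w)$.
- **(A2) Uninformative content.** $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, independently of $(x,y)$.

For a nonnegative loss function and a weight decay $\gamma>0$, define
$$F(h;w)=\mathbb E_{x,y}\,\mathrm{loss}\big(f(n(h),x;w),y\big),\qquad \mathcal L(b,w)=\mathbb E_\xi F(b+\xi;w),\qquad J=\mathcal L+\tfrac\gamma2\|w\|^2 .$$

- **(A3) Regularity.** $F$ is real analytic on $\mathbb S^{d-1}\times\mathbb R^p$.

Assumption (A1) holds at any depth in a post-LN model, in any model with an embedding normalization, and for the keys and values of one pre-LN attention layer. Assumption (A3) holds for square loss or cross-entropy when $(x,y)$ has finite support and $f$ is built from linear maps, Softmax, GELU, SwiGLU and normalizations with a positive stabilizing constant. All three are in force unless stated otherwise.

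**Blind and flat points.** We call $w$ *blind* if neither $F(u;w)$ nor $\nabla_wF(u;w)$ depends on the unit vector $u$. No choice of the token's state then affects the expected loss or any weight gradient. We call $(b,w)$ *flat* if $\nabla_b^2J=0$ and $\nabla_b\nabla_wJ=0$ there. With square loss and a trainable output bias, flatness forces the mean mixing Jacobian $\mathbb E[\partial f/\partial h]$ to vanish exactly.

**Pre-LN Transformers.** In a deep pre-LN model, (A1) fails because the token keeps receiving updates. Under a causal mask, the first token evolves by itself:
$$h^0=b_0+\xi,\qquad h^\ell=h^{\ell-1}+g_\ell(h^{\ell-1})+b_\ell,\qquad \mathcal L=\mathbb E_\xi\,\Phi\big(n(h^0),\dots,n(h^m)\big).\tag{1}$$
Here $h^0,\dots,h^m$ are its inputs to the attention layers, and $b_\ell$ is a vector added at this position in layer $\ell$. The block update is
$$g_\ell(h)=\mathrm{Attn}_\ell(n(h))+\mathrm{FFN}_\ell\big(n(h+\mathrm{Attn}_\ell(n(h)))\big).$$
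The function $\Phi$ is the expected loss at the other positions. Thus $\Phi(u_0,\dots,u_m)$ is the loss of a model with *KV biases*, in which layer $\ell$ computes the sink's key and value from a free unit vector $u_\ell$. We take $\Phi$ and the sublayer maps to be smooth on closed unit balls.

## 4. Theoretical Analysis

### 4.1. Main Results

Fix $w$. Since $F$ is scale-invariant, enlarging the content has the same effect as shrinking $b$:
$$\mathbb E\,F(b+\sqrt s\,\xi)=\mathcal L(b/\sqrt s).$$
The left side solves the heat equation in $(b,s)$. Differentiating at $s=1$ gives
$$\operatorname{tr}\big(\Sigma\,\nabla_b^2\mathcal L\big)+\langle b,\nabla_b\mathcal L\rangle=0.\tag{2}$$
This equation holds for all weights, whatever the architecture and the data.

**Theorem 4.1.**

1. *At every local minimum $(b,w)$ of $J$, the weights $w$ are blind.*
2. *Let $\Sigma=\sigma^2I$ and fix $w$. In place of (A3), assume only that $F$ is bounded, measurable and not almost everywhere constant. Then the flow $\dot b=-\nabla_b\mathcal L$ preserves the measure $e^{\|b\|^2/2\sigma^2}db$, and*
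$$\|b(t)\|\to\infty\qquad\text{for almost every } b(0).$$
3. *Train $b$ and $w$ jointly by gradient flow on $J$. For almost every initialization, either $\|b(t)\|\to\infty$ or the trajectory converges to a flat stationary point.*

**Meaning of the theorem.** All proofs, and a discussion of the assumptions, are in Appendix A.

- Part 1 concerns the landscape, so it does not depend on the optimizer. While the token has any influence, no finite value of $b$ is locally optimal.
- Part 2 needs no smoothness, convexity or condition on the weights. It covers ReLU networks, hard attention and mixtures of experts.
- In part 3, a flat limit that is not blind is a degenerate saddle, by part 1. We do not exclude such limits for every architecture. Proposition 4.5 excludes them for a jointly trained attention head.

The content keeps its scale, so divergence of $b$ means that the token becomes arbitrarily larger than an ordinary one. To find the rate, define for a unit vector $u$
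$$S(u,w)=\operatorname{tr}\big(\Sigma\,\nabla_h^2F(u;w)\big).$$
Recall that a function is *Morse* if all its critical points are nondegenerate.

**Theorem 4.2.** *Let $w(t)$ be any continuous path in a compact set, and let $\dot b=-\nabla_b\mathcal L(b,w(t))-\lambda b$ with $\lambda\ge0$. Then*
$$\frac{d}{dt}\|b\|^2=2\operatorname{tr}\big(\Sigma\nabla_b^2\mathcal L\big)-2\lambda\|b\|^2,\tag{3}$$
*and, for $\|b\|\ge1$,*
$$\frac{d}{dt}\|b\|^4=4S(n(b),w)-4\lambda\|b\|^4+O(\|b\|^{-2}).\tag{4}$$
*The error constant does not depend on $\lambda$ or $t$. Suppose further that $\Sigma=\sigma^2I$, $\lambda=0$, $w$ is fixed, and $F$ is Morse on the sphere. Then for almost every $b(0)$, the direction $n(b(t))$ converges to a local minimum $u^*$ of $F$, and*
$$\|b(t)\|\sim(4S^*t)^{1/4},\qquad S^*=S(u^*,w)>0 .$$

By (3), the squared norm grows at a rate set exactly by the curvature of the loss at the token, however the other weights are trained. By (4), every equilibrium with $\|b\|\ge1$ satisfies $\lambda\|b\|^4=S+O(\|b\|^{-2})$.

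### 4.2. Deep Pre-LN Transformers

We first show that the whole trajectory is stable under violations of (A1) and (A2). For $R\in C^1(\mathbb R^d)$, put
$$\|R\|_*=\sup_b\,(1+\|b\|)\big(\|\nabla R(b)\|+|\langle b,\nabla R(b)\rangle|\big).$$

**Theorem 4.3.** *Let $\Sigma=\sigma^2I$, fix $w$, and let $F$ be smooth and Morse on the sphere. For almost every $b(0)$, with $S^*$ as in Theorem 4.2, and every $\delta\in(0,1)$, there are $\kappa_0,c,t_0>0$ with the following property. If $\|R\|_*\le\kappa\le\kappa_0$ and $0\le\lambda\le\kappa_0$, then every solution of $\dot b=-\nabla(\mathcal L+R)-\lambda b$ from $b(0)$ satisfies*
$$(1-\delta)\min\{r_*(t),c/\kappa\}\ \le\ \min\{\|b(t)\|,c/\kappa\}\ \le\ (1+\delta)\,r_*(t)\qquad\text{for all }t\ge t_0,$$
*where $r_*(t)^4=S^*(1-e^{-4\lambda t})/\lambda$, read as $4S^*t$ when $\lambda=0$.*

Lemma A.2 shows that the theorem covers each of the following, and their combinations:

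- a pre-LN Transformer of any depth in which the first token's own updates are scaled by a small factor $\kappa$, with a stabilizing constant of order $\kappa^2$ in its RMSNorm;
- in that model, a sufficiently large finite vocabulary of Gaussian embeddings;
- a token that is informative on a fraction $\kappa$ of the data.

Small updates at the sink are the regime that Wang & Lin (2026, Section 4.3) describe in trained models. The norm follows the law $r_*(t)$ at least until it reaches order $1/\kappa$.

The next result allows updates of any size and non-Gaussian content. In exchange, it is local in the initialization.

**Theorem 4.4.** *Consider (1) with arbitrary fixed weights. Let $\xi$ be bounded, centered and independent of $(x,y)$, with positive definite covariance. Let $(u_0^*,\dots,u_m^*)$ be a nondegenerate local minimum of $\Phi$ on $(\mathbb S^{d-1})^{m+1}$. There is $\eta>0$ such that the following holds. Suppose that initially each sum $b_0+\dots+b_\ell$ has norm at least $1/\eta$ and direction within $\eta$ of $u_\ell^*$. Then under gradient flow on $(b_0,\dots,b_m)$ there are $c,C>0$ with*
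$$c\,t^{1/4}\le\|h^\ell(t)\|\le C\,t^{1/4},\qquad \|n(h^\ell(t))-u_\ell^*\|\le C\,t^{-1/4}$$
*for all $t\ge1$, all layers $\ell$ and all values of $\xi$.*

Thus every nondegenerate locally optimal KV-bias model attracts the ordinary Transformer. The Transformer approaches it by making the token massive in all layers at once.

### 4.3. Explanation of Existing Phenomena

To relate $S$ to attention, consider one causal head. Let $u_1=n(h)$, and let $x=(u_2,\dots,u_T)$ consist of unit vectors. For $i\ge2$, set
$$f_i=o+V\sum_{j\le i}A_{j,i}u_j,\qquad A_{j,i}\propto\exp\big(u_j^\top Wu_i+p_{j,i}\big),\qquad \sum_{j\le i}A_{j,i}=1 .$$
The weights are $w=(o,V,W,p)$, the data $(x,y)$ have finite support, and the loss is $\frac12\sum_{i\ge2}\|f_i-y_i\|^2$. The skip connection is absorbed into $y_i$.

**Proposition 4.5.** *In parts 1 and 2, suppose that the targets are centered and correlated with the context, in the sense that $\sum_{i\ge2} i^{-1}\mathbb E[y_i(u_2+\dots+u_i)^\top]\ne0$.*

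1. *$J$ has no local minimum.*
2. *If the first token's logit is $p_{1,i}$ alone, then joint gradient flow on $(b,w)$ has $\|b(t)\|\to\infty$ for almost every initialization.*
3. *Let $\Sigma=\sigma^2I$, and suppose that $f_i=\mathbb E[y_i\mid x]$ for all $i$ when $u_1=u^*$. With $M=\sum_{i\ge2}\mathbb E A_{1,i}^2$ evaluated at $u^*$,*
$$\sigma^2M\big(\|V\|_F^2-2\|V\|^2\big)\ \le\ S(u^*,w)=\sigma^2\sum_{i\ge2}\mathbb E\Big\|\frac{\partial f_i}{\partial h}(u^*)\Big\|_F^2\ \le\ \sigma^2M\big(\|V\|_F+2\|V\|\|W\|\big)^2 .$$

**Massive activations co-occur with sinks.** Part 3 identifies $S$ with the squared mixing Jacobian at unit norm. So the mixing that Wang & Lin (2026) bound is also the force that creates the large norm. A sink has $M$ of order $T$, while a token with weights $A_{1,i}=O(1/i)$ has $M=O(1)$. For comparable $V$ and $W$, the predicted norms $(S/\lambda)^{1/4}$ differ by a factor of order at least $T^{1/4}$.

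**Informative tokens stay small.** Drop the independence in (A2), and let the loss be $K$-Lipschitz in $n(h)$. Since $\|n(b+\xi)-n(b)\|\le2\|\xi\|/\|b\|$, replacing $h$ by $b$ changes the loss by at most $2K\mathbb E\|\xi\|/\|b\|$. A model that beats every predictor without access to $\xi$ by a margin $\Delta$ therefore has $\|b\|\le2K\mathbb E\|\xi\|/\Delta$.

**KV biases and gating reduce $S$.** A KV bias draws attention away from the token and lowers $M$. A value gate (Qiu et al., 2025) that equals $s$ near the sink multiplies the value-path Jacobian by $s$, even if the attention is unchanged. This agrees with the observation that a sink can survive without massive activations.

**DyT removes the maximum principle.** Equation (2) needs scale invariance, which DyT (Zhu et al., 2025) lacks. For example, $F(h)=\|\tanh h\|^2$ gives a loss minimized at $b=0$.

## 5. Connections to More Phenomena

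**Erasing the content.** So far, the network could only drown the content. Now let $h=b+B\xi$, where $B\in\mathbb R^{d\times d}$ is trained along with $b$ and $w$, with no weight decay on $(b,B)\neq0$. The choice $B=0$, $\|b\|=1$ removes the content with no massive activation.

**Proposition 5.1.** *Gradient flow conserves $\|b\|^2+\|B\|_F^2$. Moreover, let $(b,B,w)$ be a local minimum at which distinct critical points of $F(\cdot\,;w)$ on the sphere have distinct values. Then $B=0$.*

Take $B(0)=I$ and $\Sigma=I/d$, so that the content has unit mean squared norm. If the flow converges to such a minimum, then
$$\|h\|^2=\|b(0)\|^2+d .$$
The erased weights reappear as a constant vector at least $\sqrt d$ times the size of the original content, although a unit vector would give the same loss.

**Sparse and uniform activations.** None of our arguments uses a preferred basis. This supports the view of Wang & Lin (2026, Appendix C) that the size of the activations and their sparsity have different causes.

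**Adaptive optimizers.** The exponent $1/4$ belongs to gradient flow. We do not expect it to match the linear growth seen under Adam by Guo et al. (2024), or the $\lambda^{-1/2}$ peak seen under AdamW by McClendon et al. (2026).

## 6. Conclusion

Normalizing an uninformative Gaussian token makes the loss obey a maximum principle. This removes the local minima at which its norm could settle, and it gives an explicit law for the norm in terms of time, weight decay and attention.

The results have limitations. They concern population gradient flow, and they do not prove that the attention sink itself forms. For general joint training, convergence to a flat point remains possible. For deep pre-LN models, we fix the other weights and need either small updates or a suitable initialization, with thresholds that are not explicit.

# A. Proofs

## A.1. Preliminaries

We use four standard facts.

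**(F1) Gaussian smoothing.** If $G$ is bounded and measurable, then $z\mapsto\mathbb E\,G(z+\xi)$ is real analytic with bounded derivatives of every order. If it is constant on an open set, then $G$ equals that constant almost everywhere, because the Fourier transform of a Gaussian has no zeros.

**(F2) Strong maximum principles** (Evans, 2010, Sections 6.4.2 and 2.3.3). A smooth solution of (2) on a ball that attains its minimum in the interior is constant. If a solution $\psi(z,s)$ of $\partial_s\psi=\frac12\operatorname{tr}(\Sigma\nabla_z^2\psi)$ has a local minimum at $(z_0,s_0)$, then $\psi(\cdot,s_0)$ is constant near $z_0$.

**(F3) Łojasiewicz's theorem** (see Absil et al., 2005). A gradient trajectory of a real analytic function either tends to infinity in norm or converges to a stationary point.

**(F4) Avoidance of unstable equilibria.** For a smooth vector field, consider the equilibria whose linearization has an eigenvalue with positive real part. The initial points whose orbits converge to one of them form a null set. This follows from the center-stable manifold theorem (Shub, 1987, Theorem III.7) and a countable covering, as in Lee et al. (2019).

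Under (A3), $\mathcal L$ is jointly analytic. Indeed, by compactness of the sphere, $F(u;\cdot)$ extends holomorphically to a complex neighborhood of any given $w$, with neighborhood and bound uniform in $u$. The Gaussian density of $h-b$ is entire in $b$, and the integral over $h$ converges locally uniformly.

## A.2. Discussion on the Assumptions

Section 4.3 shows that independence and scale invariance are needed. Some restriction is also needed for models of the form (1). Take $m=1$, a constant update $g_1\equiv e$ and $b_1=0$. For $h_*$ linearly independent of $e$, let
$$\Phi(u_0,u_1)=\|u_0-n(h_*)\|^2+\|u_1-n(h_*+e)\|^2 .$$
For small $\sigma$, the loss at $b_0=h_*$ is close to zero. Its lower limit at infinity is at least $\frac12\|n(h_*)-n(h_*+e)\|^2$. So it has a finite global minimum, and Theorem 4.1 does not extend verbatim to (1).

## A.3. Proof of Theorem 4.1

**Part 1.** Let $(b^*,w^*)$ minimize $J$ on an open set $O$. By (2) and (F2), $\mathcal L(\cdot,w^*)$ is constant near $b^*$. By (F1) and continuity, $F(\cdot\,;w^*)$ is constant on the sphere.

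Every point $(b,w^*)\in O$ now has the same value of $J$, so it is also a local minimum. Hence
$$\mathbb E\,\nabla_wF(b+\xi;w^*)=-\gamma w^*\qquad\text{for all } b \text{ near } b^* .$$
Applying (F1) to each coordinate shows that $\nabla_wF(\cdot\,;w^*)$ is constant.

**Part 2.** By (F1), $\nabla\mathcal L$ is bounded and Lipschitz, so its flow $\varphi_t$ consists of diffeomorphisms of $\mathbb R^d$. By (2),
$$\operatorname{div}\big(e^{\|b\|^2/2\sigma^2}\nabla\mathcal L\big)=\sigma^{-2}e^{\|b\|^2/2\sigma^2}\big(\sigma^2\Delta\mathcal L+\langle b,\nabla\mathcal L\rangle\big)=0 .$$
Liouville's theorem shows that $\varphi_t$ preserves $\mu(db)=e^{\|b\|^2/2\sigma^2}db$.

We now use the classical wandering-set argument. For rational $q$, let
$$D_q=\{b:\ \mathcal L(\varphi_1b)<q\le\mathcal L(b)\}.$$
Every noncritical point lies in some $D_q$. The critical points form a null set, because $\mathcal L$ is analytic and nonconstant.

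The sets $\varphi_k(D_q)$, $k=0,1,\dots$, are pairwise disjoint. Otherwise some $b$ and $\varphi_kb$ with $k\ge1$ would both lie in $D_q$, giving $q\le\mathcal L(\varphi_kb)\le\mathcal L(\varphi_1b)<q$. Hence, for every ball $K$,
$$\int_{D_q}\#\{k\ge0:\varphi_kb\in K\}\,d\mu(b)=\sum_{k\ge0}\mu\big(\varphi_k(D_q)\cap K\big)\le\mu(K)<\infty .$$
Taking all rational $q$ and all centered balls of integer radius gives $\|\varphi_kb\|\to\infty$ for almost every $b$. The speed is bounded, so the same holds in continuous time.

**Part 3.** Since $J$ decreases and $\mathcal L\ge0$, the weights $w(t)$ stay bounded. Then $\nabla_b\mathcal L$ is bounded and the trajectory exists for all $t\ge0$. If $\|b(t)\|\not\to\infty$, the trajectory converges to a stationary point by (F3). Outside a null set of initializations, the Hessian there is positive semidefinite by (F4).

At a stationary point, (2) reads $\operatorname{tr}(\Sigma\nabla_b^2J)=0$. Since $\Sigma\succ0$ and $\nabla_b^2J\succeq0$, we get $\nabla_b^2J=0$. A positive semidefinite matrix with a zero diagonal block has zeros in the corresponding rows, so $\nabla_b\nabla_wJ=0$. $\square$

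## A.4. Proof of Theorem 4.2

Only smoothness of $F$ is used. Write $r=\|b\|$, $u=n(b)$ and $\rho=1/r$. Equation (3) follows from $\frac{d}{dt}r^2=2\langle b,\dot b\rangle$ and (2). Multiplying by $2r^2$ and applying Lemma A.1 gives (4).

For the last claim, Theorem 4.1 gives $r\to\infty$ for almost every $b(0)$. Start at an integer time after which $r\ge1$, and change time by $d\tau=\rho^2dt$. By (4), $r^4=O(t)$, so $\tau\to\infty$. With $\widehat{\mathcal L}$ from Lemma A.1, and using (2) for the radial part, the flow becomes
$$u'=-(I-uu^\top)\nabla_v\widehat{\mathcal L}(u,\rho),\qquad \rho'=-\sigma^2\rho^3\,\Delta_v\widehat{\mathcal L}(u,\rho).\tag{5}$$
This vector field is smooth on $\mathbb S^{d-1}\times\mathbb R$.

We have $d\mathcal L/d\tau=-\|\nabla_v\widehat{\mathcal L}\|^2\le-\|u'\|^2$, so $\int\|u'\|^2d\tau<\infty$. Since $u'$ is uniformly continuous, $u'\to0$. Together with $\rho\to0$, this gives $\nabla F(u)\to0$. A Morse function on the sphere has finitely many critical points, so $u$ converges to one of them, say $u^*$.

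The linearization of (5) at $(u^*,0)$ has the eigenvalues of $-\operatorname{Hess}F(u^*)$, together with $0$. If $u^*$ is not a local minimum, one of them is positive. By (F4), the points converging to such an equilibrium form a null set, and so do their preimages under the maps $\varphi_k$.

Hence $u^*$ is a nondegenerate local minimum for almost every $b(0)$. Since $F$ is scale-invariant, $S^*=\sigma^2\operatorname{tr}\operatorname{Hess}F(u^*)>0$. Finally, (4) gives $\frac{d}{dt}r^4\to4S^*$. $\square$

## A.5. Proof of Theorem 4.3

Fix $b(0)$ for which the last claim of Theorem 4.2 holds. By Lemma A.1 and the definition of $\|R\|_*$, the perturbed flow satisfies, for $r\ge1$,
$$\dot u=-r^{-2}\big(\nabla F(u)+O(r^{-2}+\kappa)\big),\qquad \Big|\frac{d}{dt}r^4-4S(u)+4\lambda r^4\Big|\le Cr^{-2}+4\kappa r.\tag{6}$$

**A trapping region.** Let $U$ be the component containing $u^*$ of a sublevel set $\{F<F(u^*)+\eta\}$. Take $\eta$ so small that $u^*$ is the only critical point in $\overline U$ and $|S-S^*|\le\delta S^*/8$ on $\overline U$. Then $\nabla F$ is bounded away from zero on $\partial U$. Choose $r_0$ large and $\kappa_0$ small, so that $Cr_0^{-2}\le\delta S^*/2$ and $\frac{d}{dt}F(u)<0$ whenever $u\in\partial U$ and $r\ge r_0$.

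Set $c=\delta S^*/4$, $Z=r^4$ and $Z_{\max}=(c/\kappa)^4$. By (6),
$$|\dot Z-4S^*+4\lambda Z|\le2\delta S^*\qquad\text{when } u\in\overline U \text{ and } r_0^4\le Z\le Z_{\max}.\tag{7}$$
For small $\kappa_0$, this gives $\dot Z>0$ at $r=r_0$. So the open region $\{u\in U,\ r>r_0\}$ is forward invariant.

**Entering the region.** The unperturbed trajectory lies in this region at some time $t_1$. The field $\nabla\mathcal L$ is Lipschitz, and $\nabla R+\lambda b=O(\kappa_0)$ on bounded sets. By Gronwall's inequality, the perturbed trajectory also lies in the region at time $t_1$ if $\kappa_0$ is small. Moreover, $Z(t_1)\le Z_1$ for a constant $Z_1$ independent of $R$ and $\lambda$.

**Comparison.** Let $Z_\pm$ solve $\dot Z_\pm=(4\pm2\delta)S^*-4\lambda Z_\pm$, with $Z_-(t_1)=0$ and $Z_+(t_1)=Z_1$. Both are nondecreasing once $\kappa_0Z_1\le S^*$.

Wherever $Z<\min\{Z_-,Z_{\max}\}$, (7) gives $\dot Z\ge\dot Z_-\ge0$. Almost everywhere that $\min\{Z,Z_{\max}\}>Z_+$, the derivative of $\min\{Z,Z_{\max}\}$ is at most $\dot Z_+$. Therefore
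$$\min\{Z_-,Z_{\max}\}\le\min\{Z,Z_{\max}\}\le Z_+\qquad\text{for } t\ge t_1 .$$
With $\Lambda(t)=(1-e^{-4\lambda t})/\lambda$, the explicit solutions satisfy
$$Z_-(t)\ge(1-\tfrac\delta2)S^*\big(\Lambda(t)-4t_1\big),\qquad Z_+(t)\le Z_1+(1+\tfrac\delta2)S^*\Lambda(t).$$
The function $\Lambda$ is increasing, and $\Lambda(t_0)\to4t_0$ as $\lambda\to0$. Choose $t_0$ large and then $\kappa_0$ small. For $t\ge t_0$ we obtain $Z_-\ge(1-\delta)S^*\Lambda$ and $Z_+\le(1+\delta)S^*\Lambda$. Taking fourth roots completes the proof. $\square$

## A.6. Proof of Theorem 4.4

Implied constants below do not depend on time.

**Coordinates at infinity.** The formula for $g_\ell$ shows that $g_\ell(h)=\hat g_\ell(n(h),1/\|h\|)$, with $\hat g_\ell$ smooth near $(u_{\ell-1}^*,0)$. Put $\bar g_\ell=\hat g_\ell(u^*_{\ell-1},0)$, $\beta_0=b_0$ and $\beta_\ell=b_\ell+\bar g_\ell$. This translation does not change the gradient flow. Write
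$$z_\ell:=\beta_0+\dots+\beta_\ell=\frac{u_\ell^*+v_\ell}{\rho_\ell},\qquad v_\ell\perp u_\ell^*,\quad\rho_\ell>0,$$
and let $\zeta=(v,\rho)$ collect these coordinates. Initially, $\|\zeta\|=O(\eta)$.

We have $h^\ell=z_\ell+\xi+e_\ell$, where $e_\ell=\sum_{1\le k\le\ell}(g_k(h^{k-1})-\bar g_k)$. Setting
$$a_\ell:=\rho_\ell h^\ell=u_\ell^*+v_\ell+\rho_\ell(\xi+e_\ell)$$
gives $g_{\ell+1}(h^\ell)=\hat g_{\ell+1}(n(a_\ell),\rho_\ell/\|a_\ell\|)$. By induction on $\ell$, each $e_\ell$ extends to a smooth function of $(\zeta,\xi)$ near $\zeta=0$ that vanishes at $\zeta=0$. With $P_\ell$ the projection orthogonal to $u_\ell^*$, it follows that, uniformly in $\xi$,
$$n(h^\ell)=u_\ell^*+v_\ell+\rho_\ell P_\ell\xi+O(\|\zeta\|^2),\qquad\|h^\ell\|\asymp1/\rho_\ell.\tag{8}$$

Let $Q$ be the Hessian quadratic form of $\Phi$ at the given minimum. The excess loss $\mathcal E=\mathcal L-\Phi(u^*_0,\dots,u_m^*)$ is smooth in $\zeta$ near $0$. Since $\mathbb E\xi=0$,
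$$\mathcal E=\tfrac12Q(v)+\tfrac12\widetilde Q(\rho)+O(\|\zeta\|^3),\qquad\widetilde Q(\rho)=\mathbb E\,Q\big((\rho_\ell P_\ell\xi)_\ell\big).$$
Both forms are positive definite, because $\mathbb E\|P_\ell\xi\|^2>0$. So on a small ball, $\mathcal E\asymp\|\zeta\|^2$ and $\langle\zeta,\nabla_\zeta\mathcal E\rangle\ge\mathcal E$.

For small $\eta$, the trajectory stays in this ball because $\mathcal E$ decreases. The gradient $\nabla\mathcal L=\nabla_\beta\mathcal L$ is bounded there, so no $\rho_\ell$ reaches zero in finite time.

**Two estimates.** Let $N=\sum_\ell\|\beta_\ell\|^2\asymp\max_\ell\rho_\ell^{-2}$. Scaling $\beta$ fixes $v$ and scales $\rho$ inversely. Hence
$$\dot N=-2\langle\beta,\nabla\mathcal L\rangle=2\langle\rho,\nabla_\rho\mathcal E\rangle=4\mathcal E-2Q(v)+O(\mathcal E^{3/2}).\tag{9}$$
In particular, $|\dot N|\lesssim\mathcal E$.

Next we test the gradient in two directions.

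- Moving each $z_\ell$ with velocity $-u_\ell^*/\rho_\ell$ moves $\zeta$ with velocity $\zeta$ and $\beta$ with speed $O(\sqrt N)$. Thus $\mathcal E\lesssim\sqrt N\|\nabla\mathcal L\|$.
- Moving each $z_\ell$ with velocity $v_\ell/\rho_\ell$ changes $\mathcal E$ at rate $Q(v)+O(\|v\|\mathcal E)$ and moves $\beta$ with speed $O(\sqrt N\|v\|)$. Thus $\|v\|\lesssim\sqrt N\|\nabla\mathcal L\|+\mathcal E$.

Together they give
$$-\dot{\mathcal E}=\|\nabla\mathcal L\|^2\gtrsim\frac{\|v\|^2+\mathcal E^2}{N}.\tag{10}$$

**The product $N\mathcal E$ stays bounded.** By Cauchy–Schwarz, $\dot N^2\le4N\|\nabla\mathcal L\|^2$. With (9), this gives
$$\frac{d}{dt}(N\mathcal E)=\dot N\mathcal E-N\|\nabla\mathcal L\|^2\le\dot N\Big(\mathcal E-\frac{\dot N}4\Big)\lesssim\mathcal E\big(\|v\|^2+\mathcal E^{3/2}\big).$$
Dividing by $N\mathcal E$ and using (10),
$$\frac{d}{dt}\log(N\mathcal E)\lesssim\frac{\|v\|^2+\mathcal E^{3/2}}{N}\lesssim-\frac{\dot{\mathcal E}}{\sqrt{\mathcal E}} .$$
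The right side has integral at most $2\sqrt{\mathcal E(0)}$, so $N\mathcal E\lesssim1$.

**The rate.** Since $\rho_\ell^2\lesssim\mathcal E$ and $\rho_\ell^{-2}\lesssim N\lesssim1/\mathcal E$, we have $\rho_\ell^2\asymp\mathcal E\asymp1/N$ for every $\ell$. By (10) and (9),
$$\frac{d}{dt}\mathcal E^{-2}\gtrsim\frac1{N\mathcal E}\gtrsim1,\qquad\frac{d}{dt}N^2\lesssim N\mathcal E\lesssim1 .$$
Hence $\rho_\ell\asymp\|\zeta\|\asymp t^{-1/4}$ for $t\ge1$. Both claims follow from (8). $\square$

## A.7. Proof of Proposition 4.5

We first show that no stationary point has $V=0$. At such a point, the equations for $W$, $p$ and $o$ give $W=0$, $p=0$ and $o=0$. Attention is then uniform. Since $u_1$ is independent of the centered targets,
$$\nabla_VJ=-\sum_{i\ge2}i^{-1}\,\mathbb E\big[y_i(u_2+\dots+u_i)^\top\big]\ne0,$$
a contradiction.

Now write $f_i=o+V\big(m_i+A_{1,i}(u_1-m_i)\big)$. Here $m_i$ is a convex combination of $u_2,\dots,u_i$ that does not depend on $u_1$, and $\|m_i\|\le1$.

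**Part 1.** At a local minimum, $V\neq0$ and $w$ is blind by Theorem 4.1. In particular, $\nabla_oF$ does not depend on $u_1$. So $V\Psi(u_1)$ is constant, where
$$\Psi(u_1)=\sum_{i\ge2}\mathbb E\big[A_{1,i}(u_1-m_i)\big].$$
Take a unit vector $v$ in the row space of $V$. Then $\langle v,\Psi(\cdot)\rangle$ is constant, while $\langle v,\Psi(v)\rangle\ge0\ge\langle v,\Psi(-v)\rangle$. So both values vanish. Softmax weights are positive, which forces both $\langle v,m_i\rangle=1$ and $\langle v,m_i\rangle=-1$ almost surely. This is impossible.

**Part 2.** Now $A_{1,i}$ does not depend on $h$, so
$$\frac{\partial}{\partial b}\nabla_oJ=\Big(\sum_{i\ge2}\mathbb EA_{1,i}\Big)\,V\;\mathbb E\Big[\frac{I-u_1u_1^\top}{\|h\|}\Big].$$
The last matrix is positive definite. A flat point therefore has $V=0$ and is not stationary. Part 3 of Theorem 4.1 gives the claim.

**Part 3.** At $u^*$, the residuals have conditional mean zero. Hence $\nabla^2F(u^*)=\sum_i\mathbb E[D_i^\top D_i]$ with $D_i=\partial f_i/\partial h$, which proves the equality. With $q_i=Wu_i$ and $P=I-u^*u^{*\top}$,
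$$D_i=A_{1,i}\,V\big[I+(1-A_{1,i})(u^*-m_i)q_i^\top\big]P .$$
The triangle inequality gives the upper bound. On the subspace orthogonal to $u^*$ and $q_i$, the map $D_i$ equals $A_{1,i}V$. This subspace has codimension at most two, which gives the lower bound. $\square$

## A.8. Proof of Proposition 5.1

The objective is invariant under $(b,B)\mapsto(cb,cB)$ for $c>0$. Its gradient is therefore orthogonal to $(b,B)$, which proves conservation.

At a local minimum, set $\psi(z,s)=\mathbb E\,F\big(b+B(z+\sqrt s\,\xi)\big)$. This function solves the heat equation and has a local minimum at $(0,1)$. By (F2) and (F1), $F(b+Bz)$ is constant for almost every $z$. Hence $(b+Bz,B,w)$ is a local minimum for all small $z$.

For a skew-symmetric matrix $X$, let $F_X(h)=\langle\nabla F(h),Xh\rangle$, which is bounded. Differentiating along the rotations $e^{\theta X}(b+Bz,B)$ gives $\mathbb E\,F_X(b+Bz+B\xi)=0$ for all small $z$. By (F1) and continuity, $F_X(b+Bz)=0$ whenever $b+Bz\ne0$.

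Thus all the directions $n(b+Bz)$ are critical points of $F$ with the same value. By hypothesis they coincide. If $Bz\ne0$ for some $z$, then $n(b\pm kBz)\to\pm n(Bz)$ as $k\to\infty$, a contradiction. So $B=0$. $\square$

## A.9. Proof of Lemma A.1

**Lemma A.1.** *Let $F$ be scale-invariant and smooth on the sphere. Then $\widehat{\mathcal L}(v,\rho)=\mathbb E\,F(v+\rho\xi)$ is smooth on $\{\|v\|>1/2\}\times\mathbb R$ and even in $\rho$. For $r=\|b\|\ge1$, $u=n(b)$ and $k=1,2$,*
$$\nabla^k\mathcal L(b)=r^{-k}\nabla_v^k\widehat{\mathcal L}(u,1/r)=r^{-k}\big(\nabla^kF(u)+O(r^{-2})\big),$$
*uniformly for $w$ in a compact set.*

*Proof.* Let $\chi$ be a smooth cutoff that vanishes for $\|h\|\le1/8$ and equals one for $\|h\|\ge1/4$. The function $\chi F$ has bounded derivatives of every order, so its contribution is smooth.

The contribution of $(1-\chi)F$ is an integral of a bounded function against the density of $\rho\xi$ at $h-v$, where $\|h-v\|\ge1/4$. There the density and all its derivatives tend to zero uniformly as $\rho\to0$. So this contribution is smooth as well.

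Evenness follows from the symmetry of $\xi$. Finally, $\mathcal L(b)=\widehat{\mathcal L}(\rho b,\rho)$ for every fixed $\rho>0$. Differentiate in $b$, set $\rho=1/r$, and expand at $\rho=0$. $\square$

## A.10. Proof of Lemma A.2

**Lemma A.2.** *Let $\xi\sim\mathcal N(0,\sigma^2I)$.*

1. *In (1), take $b_1=\dots=b_m=0$. Multiply the first token's attention and FFN updates by $\kappa$, and normalize its states by $h/\sqrt{\|h\|^2+\epsilon\kappa^2}$, with $\epsilon\ge0$ fixed and $0/0=0$. Let $F_\kappa(h)$ be the loss given $h^0=h$, and let $F(h)=\Phi(n(h),\dots,n(h))$. Then $R(b)=\mathbb E(F_\kappa-F)(b+\xi)$ has $\|R\|_*=O(\kappa)$ as $\kappa\to0$.*
2. *In part 1, fix $\epsilon,\kappa>0$. Replacing $\xi$ by $\xi'$ with $(\mathbb E\|\xi-\xi'\|^3)^{1/3}\le\eta\le1$ changes the loss by a function $R'$ with $\|R'\|_*=O(\eta)$.*
3. *Let $G(u,\xi)$ be $C^1$ in $u\in\mathbb S^{d-1}$, with $G$ and $\nabla_uG$ bounded. Then $R(b)=\kappa\,\mathbb E\,G(n(b+\xi),\xi)$ has $\|R\|_*=O(\kappa)$.*

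Part 2 covers large random vocabularies, since empirical Gaussian measures converge almost surely in the 3-Wasserstein distance. Part 3 covers data in which $(x,y)$ depends on $\xi$ with probability $\kappa$.

*Proof.* We use $1+\|b\|\le(1+\|b+z\|)(1+\|z\|)$ throughout.

For part 1, divide all states of the first token by $\|h\|$. This shows that $F_\kappa(h)=\Theta(n(h),\kappa/\|h\|)$, where $\Theta$ is bounded, is smooth when its second argument is small, and satisfies $\Theta(u,0)=F(u)$. So for small $\kappa$, the difference $D=F_\kappa-F$ obeys
$$|D(h)|\le C\kappa/\|h\|\quad(h\ne0),\qquad\|\nabla D(h)\|\le C\kappa/\|h\|^2\quad(\|h\|\ge1).$$
Split $D$ with a smooth cutoff between radii $1$ and $2$. The outer piece has gradient at most $C\kappa(1+\|h\|)^{-2}$. The inner piece has bounded support and $L^1$ norm $O(\kappa)$, so we place the derivative on the Gaussian density. Together, $\|\nabla R(b)\|\le C\kappa(1+\|b\|)^{-2}$, which suffices.

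For part 2, $F_\kappa$ is smooth on $\mathbb R^d$, and the same representation gives $\|\nabla^2F_\kappa(h)\|\le C(1+\|h\|)^{-2}$. The mean value theorem and Hölder's inequality yield
$$\|\nabla R'(b)\|\le\frac{C\,\mathbb E\big[\|\xi-\xi'\|(1+\|\xi\|+\|\xi'\|)^2\big]}{(1+\|b\|)^2}\le\frac{C'\eta}{(1+\|b\|)^2}.$$

For part 3, the gradient of $G(n(h),\xi)$ in $h$ is orthogonal to $h=b+\xi$ and has norm at most $C/\|h\|$. This bound is uniformly square-integrable because $d\ge3$, so $R$ is $C^1$. Writing $b=h-\xi$, we get
$$\|\nabla R(b)\|+|\langle b,\nabla R(b)\rangle|\le C\kappa\,\mathbb E\frac{1+\|\xi\|}{\|b+\xi\|}\le\frac{C'\kappa}{1+\|b\|}.\qquad\square$$
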